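# Strong Structural Sensor Placement for Switched Systems with Nodal Dynamics: Complexity Thresholds at Two and Three Unknown Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reed, Ramos, Bogdan and Pequito gave a polynomial-time minimum sensor placement for switched linear time-invariant systems whose unknown inputs follow a linear latent model. It guarantees state and input observability for *almost all* parameter values. We determine how far this can be improved to *all nonzero* values, when the switching signal is known and may depend on the parameters.

If every state has a self-loop in every mode, the complexity is governed by the number $p$ of unknown inputs. Verifying a placement takes linear time for $p=1$, is coNP-complete for $p=2$, and is complete for the universal theory of the reals ($\forall\mathbb R$) for every $p\ge3$. Deciding whether a sensor budget suffices is, respectively, NP-complete, $\Sigma_2^{\mathrm P}$-complete, and complete for $\forall\mathbb R$ preceded by a Boolean existential quantifier. The lower bounds for $p\ge2$ need only two modes and one missing self-loop in the latent model, and those for verification need only one sensor.

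If $p$ is unbounded, it is $\forall\mathbb R$-hard to distinguish systems that need one sensor from those that need more than $N^{1-\varepsilon}$, where $N$ counts states and inputs. Finally, for $p=3$ and rational parameters, deciding whether a placement can fail is equivalent to Hilbert's tenth problem over $\mathbb Q$.

## 1 Introduction

A power network that loses a line, or a team of vehicles that loses a link, moves from one linear model to another. Such systems are also driven by signals that nobody measures, such as loads or wind, and these signals are often described by a small latent model. A designer may know which variables interact in each mode without knowing the strength of the interactions. The sensors must then be chosen from the zero pattern alone.

Reed, Ramos, Bogdan and Pequito [1], building on [2, 3], solved this design problem for structural state and input observability. Their algorithm runs in polynomial time, and they gave faster ones for two classes with nodal dynamics, that is, with self-loops. Their guarantee leaves out a set of parameters of measure zero. Identical components or conservation laws can put a system in that set, so it is natural to ask for sensors that work for every choice of nonzero parameters.

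For a single mode, this *strong* structural property [4] is well understood. It is characterized by zero forcing [5, 6, 7] and can be verified in linear time [8]. Minimizing the number of sensors is NP-complete [6, 9]. Extensions cover time-varying coefficients on a fixed pattern [10], perturbations of the graph [11], and state and input observability [12]. The time-invariant tests rest on the fact that an unobservable system hides an eigenvector. A switched system can hide a subspace that contains no common eigenvector of the modes. We know of no earlier complexity classification for strong structural observability when the patterns depend on the mode and the signal can be chosen.

The main contribution of this paper is such a classification for plants with nodal dynamics.

| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| Placement, almost all parameters [1] | polynomial | polynomial | polynomial |
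| Verification, all nonzero parameters | linear time | coNP-complete | $\forall\mathbb R$-complete |
| Placement, all nonzero parameters | NP-complete | $\Sigma_2^{\mathrm P}$-complete | $\exists{\cdot}\forall\mathbb R$-complete |

The NP-hardness for $p=1$ is inherited from [6, 9]. The two special classes of [1], with self-loops understood to be present in every mode, also admit linear-time verification for any $p$. Deleting one self-loop from one mode of the second class already gives $\forall\mathbb R$-completeness.

The reason for the thresholds is geometric. The $p$ inputs can act as a coordinate frame for a hidden subspace, and the plant can impose incidences in the associated projective space. That space is a point, a line or a plane for $p=1,2,3$. In the plane we use von Staudt's classical encoding of arithmetic, which underlies the universality results for point configurations [14, 15, 16]. Our version, with points on the sides of a triangle, follows the Dowling-type encodings discussed in [17]. What is new is that a zero pattern with two modes can force the frame to be nondegenerate, that sensor choices can set the variables of the encoded problem, and that the line case has short certificates.

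Section 2 formulates the problems. Section 3 states the main results and the constructions. Section 4 treats the classes with linear-time verification. Section 5 gives two examples with three inputs, and Section 6 concludes. Proofs are in the Appendix.

## 2 Problem statement

We use the model of [1]:

$$\dot x=A_{\sigma(t)}x+F_{\sigma(t)}d,\qquad \dot d=Q_{\sigma(t)}d,\qquad y=Cx+Dd. \tag{1}$$

Here $x\in\mathbb R^n$ is the state and $d\in\mathbb R^p$ is the unknown input. The signal $\sigma$ takes values in $\mathbb M=\{1,\dots,m\}$ and switches finitely often. Put

$$N=n+p,\qquad x'=\begin{bmatrix}d\\x\end{bmatrix},\qquad A'_k=\begin{bmatrix}Q_k&0\\F_k&A_k\end{bmatrix}.$$

Only the patterns $\bar A'_k\in\{0,\star\}^{N\times N}$ are known. Their rows and columns are indexed by $\mathcal V=\mathcal D\cup\mathcal X$, where $\mathcal D$ is the set of inputs and $\mathcal X$ the set of states. We describe row $i$ of mode $k$ by

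$$\mathcal N_k(i)=\{j:\bar A'_k(i,j)=\star\}.$$

Thus $\mathcal N_k(i)\subseteq\mathcal D$ for $i\in\mathcal D$. Vertex $i$ has a *self-loop* in mode $k$ if $i\in\mathcal N_k(i)$. Unless stated otherwise, we make two assumptions.

**A1.** Sensors are dedicated. A *placement* is a set $\mathcal J\subseteq\mathcal V$, and the output consists of the coordinates $x'_j$, $j\in\mathcal J$.

**A2.** Every state has a self-loop in every mode. The latent patterns $\bar Q_k$ are unrestricted.

**Definition 1.** A *realization* puts a nonzero real number at every $\star$, independently across entries and modes. It is *observable from* $\mathcal J$ if, for some switching signal on a given horizon $[0,T_f]$, the signal and the output determine $x'(0)$, and hence the state and the input. The placement $\mathcal J$ is *strong* if every realization is observable from $\mathcal J$. ∘

We study two problems.

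- **Verification.** Given the patterns and $\mathcal J$, is $\mathcal J$ strong?
- **Placement.** Given the patterns and an integer $B$, is there a strong $\mathcal J$ with $|\mathcal J|\le B$?

For comparison, $\mathcal J$ is *structural* if almost every realization is observable from it. By [1], this holds exactly when the patterns $\bar A'_k$ stacked with the output pattern have generic rank $N$, and $\mathcal J$ meets every target strongly connected component of the union digraph. That digraph has an edge $j\to i$ whenever $j\in\mathcal N_k(i)$ for some $k$. A target component is one that no edge leaves.

A *polynomial system* is a finite list of equations $f=0$, where each $f$ is an integer polynomial given by a straight-line program. The class $\exists\mathbb R$ consists of the problems that reduce to real solvability of such a system, and $\forall\mathbb R$ consists of their complements [18]. We write $\exists{\cdot}\forall\mathbb R$ for the class of problems that reduce to the following one:

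> Given a polynomial system $\Phi(\beta,u)$, is there $\beta\in\{0,1\}^s$ such that $\Phi(\beta,\cdot)$ has no real solution?

This class contains $\Sigma_2^{\mathrm P}$ and $\forall\mathbb R$. All reductions are polynomial-time many-one reductions.

## 3 Strong Structural Sensor Placement with Unknown Inputs

We first describe the failure of a placement without reference to the parameters. We then state the complexity results and the constructions behind the lower bounds.

Suppose that each vertex $i$ has a *label* $v_i$, a row vector in $\mathbb R^r$. For $S\subseteq\mathcal V$, write

$$\langle S\rangle=\Big\{\sum_{j\in S}\lambda_jv_j:\ \lambda_j\neq0\text{ for all }j\in S\Big\},\qquad\langle\emptyset\rangle=\{0\}.$$

**Definition 2.** A *labeling* of dimension $r$ consists of labels that are not all zero, and matrices $H_1,\dots,H_m\in\mathbb R^{r\times r}$, such that

$$v_iH_k\in\langle\mathcal N_k(i)\rangle\qquad\text{for all }i\in\mathcal V,\ k\in\mathbb M. \tag{2}$$

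It is *hidden from* $\mathcal J$ if $v_j=0$ for all $j\in\mathcal J$. ∘

**Lemma 1.** Let $\mathbb F$ be a subfield of $\mathbb R$. Some realization with entries in $\mathbb F$ is unobservable from $\mathcal J$ if and only if some labeling with entries in $\mathbb F$ is hidden from $\mathcal J$. This does not require A2. ∘

Our hard instances have the following two properties.

- **(H1)** There are two modes, and exactly one of the $2N$ diagonal entries of $\bar A'_1,\bar A'_2$ is zero.
- **(H2)** There is a state $z_1$ such that $\{z_1\}$ is the unique minimum structural placement.

**Theorem 1 (Verification).** Under A1 and A2, verification is

1. solvable in linear time if $p=1$;
2. coNP-complete if $p=2$;
3. $\forall\mathbb R$-complete for every fixed $p\ge3$.

The lower bounds hold under (H1) and (H2), with $\mathcal J=\{z_1\}$. Membership in $\forall\mathbb R$ requires neither A2 nor a bound on $p$. ∘

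In particular, it is $\forall\mathbb R$-complete to decide whether the one-sensor optimum of the problem in [1] works for all nonzero parameters.

**Theorem 2 (Placement).** Under A1 and A2, placement is

1. NP-complete if $p=1$;
2. $\Sigma_2^{\mathrm P}$-complete if $p=2$;
3. $\exists{\cdot}\forall\mathbb R$-complete for every fixed $p\ge3$.

The lower bounds in (2) and (3) hold under (H1) and (H2). ∘

**Remark 1.** These restrictions cannot be tightened. Verification takes linear time with one mode [8], and also when no self-loop is missing (Theorem 5). Under A2, two inputs cannot give $\forall\mathbb R$-hardness unless $\mathrm{NP}=\exists\mathbb R$. Without A2 there is no threshold in $p$, because the inputs of a hard instance can be renamed as states. ⋄

**Theorem 3 (Approximation).** Fix $\varepsilon>0$, and consider two-mode systems satisfying A1, A2 and (H2), with $p$ unbounded. It is $\forall\mathbb R$-hard to distinguish those that have a strong placement of size one from those in which every strong placement has more than $N^{1-\varepsilon}$ sensors. ∘

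Measuring every vertex gives approximation ratio $N$, so the exponent is optimal.

**Theorem 4 (Rational parameters).** Assume A1 and A2.

1. If $p\le2$ and $\mathcal J$ is not strong, then some realization with integer entries is unobservable from $\mathcal J$.
2. If $p=3$, deciding whether some realization with rational (equivalently, integer) entries is unobservable from $\mathcal J$ is polynomial-time equivalent to deciding whether a polynomial system has a rational solution. This holds under (H1) and (H2), with $\mathcal J=\{z_1\}$. ∘

The last problem is Hilbert's tenth problem over $\mathbb Q$. A recent preprint [20] gives a negative answer to it. Granting that result, the question in (2) is undecidable. Nothing else here depends on [20].

### The common construction

Let $p\in\{2,3\}$ and $m=2$. Read the indices of the inputs $d_1,\dots,d_p$ modulo $p$.

**Frame.** The latent model is

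$$\mathcal N_1(d_1)=\emptyset,\qquad \mathcal N_1(d_i)=\{d_i\}\ \ (2\le i\le p),\qquad \mathcal N_2(d_i)=\{d_i,d_{i+1}\}\ \ (1\le i\le p). \tag{3}$$

**Points and relations.** The plant contains a set $\mathcal P$ of states called *points*. We also specify a list of *relations* $R_1,\dots,R_q\subseteq\mathcal D\cup\mathcal P$. A relation $R$ *holds* for given labels if $0\in\langle R\rangle$.

The points always include $\mathcal D'=\{d'_1,\dots,d'_p\}$, and the relations always include the pairs $\{d_i,d'_i\}$. Unless a *special row* is prescribed, each point $w$ has the *free row*

$$\mathcal N_k(w)=\{w\}\cup\mathcal D\cup\mathcal D'.$$

**Chain.** The remaining states are $z_1,\dots,z_q$, with

$$\mathcal N_1(z_l)=\{z_l,z_{l+1}\}\ \ (l<q),\qquad\mathcal N_1(z_q)=\{z_q\},\qquad\mathcal N_2(z_l)=\{z_l\}\cup R_l .$$

**Selectors.** Each instance names $s\ge0$ points $y_1,\dots,y_s$ and two other vertices $\top,\bot$. For $h=1,\dots,s$ we add two points $t_h,f_h$, the relation $\{t_h,f_h,d_1\}$, and the special rows

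$$\mathcal N_2(t_h)=\{t_h,y_h,\top\},\qquad\mathcal N_2(f_h)=\{f_h,y_h,\bot\}.$$

For $\beta\in\{0,1\}^s$, put

$$\mathcal J_\beta=\{z_1\}\cup\{t_h:\beta_h=1\}\cup\{f_h:\beta_h=0\}.$$

### Two inputs

Let $\varphi(\beta,u)$ be a Boolean formula in conjunctive normal form. For each literal $\ell$, of either sign, add two points $w_\ell,w'_\ell$ and the special row $\mathcal N_1(w_\ell)=\{w_\ell,w'_\ell\}$. Add the relations

- $\{w_\ell,w'_\ell\}$ and $\{w_\ell\}\cup\mathcal D\cup\mathcal D'$ for each literal $\ell$;
- $\{w_\ell,w_{\neg\ell},d_1,d_2\}$ for each complementary pair;
- $\{d_1,d'_1,d_2\}\cup\{w_\ell:\ell\in K\}$ for each clause $K$.

Let $y_h$ be the point $w_\ell$ of the positive literal $\ell=\beta_h$. Take $\top=d_2$ and $\bot=d_1$.

**Proposition 1.** The placement $\mathcal J_\beta$ is strong if and only if $\varphi(\beta,\cdot)$ is unsatisfiable. ∘

### Three inputs

An *arithmetic system* is a list of constraints $\xi+\eta=\zeta$ and $\xi\eta=\zeta$. Its variables include $\iota,\nu,\pi_1,\dots,\pi_s$, and its constraints include $\iota+\iota=\nu$. A *solution* gives nonzero values to all variables and the value $1$ to $\iota$.

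For each variable $\xi$, add points $a_\xi,b_\xi,c_\xi$ and the relations

$$\{a_\xi,d_1,d_2\},\qquad\{b_\xi,d_1,d_3\},\qquad\{c_\xi,d_2,d_3\}, \tag{4}$$

$$\{a_\xi,c_\iota,b_\xi\},\qquad\{a_\iota,c_\xi,b_\xi\}. \tag{5}$$

For each constraint $\xi\eta=\zeta$, add the relation $\{a_\xi,c_\eta,b_\zeta\}$. For each constraint $\xi+\eta=\zeta$, add a new point $g$ and the relations

$$\{g,d_1,d_2,d_3\},\qquad\{g,a_\xi,d_3\},\qquad\{g,b_\eta,d_2\},\qquad\{g,c_\iota,b_\zeta\}. \tag{6}$$

Take $y_h=a_{\pi_h}$, $\top=a_\nu$ and $\bot=a_\iota$.

**Proposition 2.** For every subfield $\mathbb F$ of $\mathbb R$, some realization over $\mathbb F$ is unobservable from $\mathcal J_\beta$ if and only if the arithmetic system has a solution in $\mathbb F$ with $\pi_h=\beta_h+1$ for all $h$. ∘

### Example 1

Take the frame (3) with $p=2$, two states, and $\mathcal J=\{x_2\}$. In the order $(d_1,d_2,x_1,x_2)$, consider the patterns of

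$$A'_1=\begin{bmatrix}0&0&0&0\\0&1&0&0\\-2&-1&2&0\\1&1&-1&1\end{bmatrix},\qquad A'_2=\begin{bmatrix}1&1&0&0\\1&1&0&0\\1&1&1&0\\1&1&-1&1\end{bmatrix}.$$

Both matrices preserve the plane $\{x_1=d_1+d_2,\ x_2=0\}$, so $\mathcal J$ is not strong.

However, no realization hides a common eigenvector. In a labeling of dimension one, mode 2 makes the two input labels vanish together, and mode 1 prevents both from being nonzero. The row of $x_2$ then forces $v_{x_1}=0$. A test based on common eigenvectors would therefore accept $\mathcal J$ wrongly.

## 4 Special Classes of Systems with Linear-Time Verification

The first special class of [1] has constant inputs, and the second has self-loops on the inputs. Both satisfy the following assumption, as does every system with $p=1$.

**A3.** For each mode $k$, either $\bar Q_k=0$ or every diagonal entry of $\bar Q_k$ is $\star$.

Let $\mathbb M_0=\{k:\bar Q_k=0\}$. We adapt the notion of a fort from zero forcing [21].

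**Definition 3.** For $\mathbb K\subseteq\mathbb M$, a nonempty set $S\subseteq\mathcal V$ is a *$\mathbb K$-fort* if $|\mathcal N_k(i)\cap S|\ne1$ whenever $i\notin S$ or $k\in\mathbb K$. A *fort* is an $\emptyset$-fort. ∘

**Algorithm 1** (input $Z\subseteq\mathcal V$ and $\mathbb K\subseteq\mathbb M$).

1. Color $Z$ black and all other vertices white.
2. Call a pair $(i,k)$ *eligible* if $i$ is black or $k\in\mathbb K$. While some eligible pair has exactly one white vertex in $\mathcal N_k(i)$, color that vertex black.
3. Accept if all vertices are black.

**Theorem 5.** Under A1–A3, the placement $\mathcal J$ is strong if and only if

1. $\mathcal X\setminus\mathcal J$ contains no fort, and
2. $\mathcal V\setminus\mathcal J$ contains no $\mathbb M_0$-fort.

These conditions hold exactly when Algorithm 1 accepts both $(\mathcal J\cup\mathcal D,\emptyset)$ and $(\mathcal J,\mathbb M_0)$. The test takes time $O(mN+E)$, where $E$ is the total number of stars. ∘

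**Remark 2.** Let $\kappa$ be the least number of states that meet every fort contained in $\mathcal X$. Under A1 and A2, the minimum size of a strong placement lies between $\kappa$ and $\kappa+p$, by Lemma 2 below. For fixed $p$, the jumps in Theorem 2 therefore concern at most $p$ sensors. Theorem 3 shows that, for unbounded $p$, the same difficulty determines the order of magnitude of the optimum. ⋄

## 5 Examples with Three Inputs

Both examples use Proposition 2 with $s=0$ and the single sensor $z_1$. A repeated relation is listed once.

**Example 2.** The constraints $\iota+\iota=\nu$ and $\xi\xi=\nu$ give 13 points and 22 relations, so $n=35$. Every realization with rational entries is observable. Some realization over $\mathbb Q(\sqrt2)$ is not.

**Example 3.** Let $L\ge2$ and $\xi_0=\nu$, and impose $\xi_{j-1}\xi_{j-1}=\xi_j$ for $1\le j\le L$. Then $n=26+9L$, and the unique solution has $\xi_L=2^{2^L}$. Hence some rational realization is unobservable. Yet every realization whose nonzero entries have moduli in $(1/M,M)$, with $M=2^{2^{L-2}}$, is observable.

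Indeed, in an unobservable realization, the proof of Proposition 2 expresses $\xi_L$ as a quotient of two ratios of entries. These entries lie in the chain rows of the relations $\{a_{\xi_L},d_1,d_2\}$ and $\{a_\iota,d_1,d_2\}$. The bounds on the entries would give $|\xi_L|<M^4=2^{2^L}$.

## 6 Conclusions

For plants with nodal dynamics, we determined the cost of replacing "almost all parameters" by "all nonzero parameters" in the problem of [1]. Verification remains linear for one unknown input and for the two special classes of [1]. It becomes coNP-complete with two inputs and $\forall\mathbb R$-complete with three. Minimum placement requires one more Boolean quantifier in each case. Our classification is by the number of inputs, and a classification by individual latent patterns remains open.

## Appendix

We use three elementary facts.

- **(F1)** Multiplying one label, or one $H_k$, by a nonzero scalar preserves (2).
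- **(F2)** Group the nonzero labels of $S$ by the lines that they span. If these lines are linearly independent, $\langle S\rangle$ consists of the sums of one vector from each line. That vector must be nonzero when the line carries exactly one label, and is otherwise arbitrary.
- **(F3)** If the labels of $S$ span a plane and occupy at least three lines, then $\langle S\rangle$ is that plane.

For (F3), the coefficient vectors that represent a given vector form a nonempty affine space. No coefficient is constant on this space, because the other labels still span the plane. A generic point of the space therefore has no zero coefficient.

**Proof of Lemma 1.** Let $C'$ select the coordinates in $\mathcal J$. A realization is observable if and only if no nonzero subspace of $\ker C'$ is invariant under all $A'_k$ [13]. We recall the argument.

A common invariant subspace of $\ker C'$ is invisible under every signal. For the converse, choose a signal of duration less than $T_f$ whose space of invisible initial conditions has least dimension. No continuation of the signal shrinks that space. So every terminal state $z$ reached from it satisfies

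$$C'e^{A'_{k_l}\tau_l}\cdots e^{A'_{k_1}\tau_1}z=0$$

for all mode sequences and all small $\tau_j>0$. Differentiating at zero gives $C'A'_{k_l}\cdots A'_{k_1}z=0$ for all sequences. Thus $z$ lies in the largest common invariant subspace of $\ker C'$. If that subspace is zero, the chosen signal determines $x'(0)$.

Now take an unobservable realization over $\mathbb F$. Its largest common invariant subspace of $\ker C'$ is defined by linear equations over $\mathbb F$. Let the columns of $V$ be a basis of it over $\mathbb F$. Then $A'_kV=VH_k$ for matrices $H_k$ over $\mathbb F$, and the rows of $V$ form a hidden labeling.

Conversely, take a hidden labeling over $\mathbb F$, and let $V$ have the labels as rows. For each $(i,k)$, the coefficient vectors that represent $v_iH_k$ form an affine space defined over $\mathbb F$. By (2), this space lies in no coordinate hyperplane. Since $\mathbb F$ is infinite, it has a point over $\mathbb F$ with no zero coordinate. Use this point as row $i$ of $A'_k$. Then $A'_kV=VH_k$, so the column space of $V$ is a nonzero common invariant subspace of $\ker C'$. ∎

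**Lemma 2.** Assume A2.

(a) The support $\{i:v_i\ne0\}$ of every labeling is a fort.

(b) Every fort contained in $\mathcal X$ is the support of a labeling of dimension one with entries in $\{0,1\}$. Hence it meets every strong placement.

(c) If $\mathcal J$ is not strong, then either $\mathcal X\setminus\mathcal J$ contains a fort, or there is a labeling hidden from $\mathcal J$ whose input labels span $\mathbb R^r$.

*Proof.* (a) If $v_i=0$, then $0\in\langle\mathcal N_k(i)\rangle$. So $\mathcal N_k(i)$ cannot contain exactly one vertex with a nonzero label.

(b) Label the fort by $1$ and the other vertices by $0$, and take all $H_k=1$. Outside the fort, (2) follows from (F2). Inside it, the self-loop gives $1\in\langle\mathcal N_k(i)\rangle$.

(c) Take a hidden labeling of least dimension. By (2), the span of all labels is invariant under every $H_k$, so by minimality it is $\mathbb R^r$. The span $U$ of the input labels is also invariant, because $\mathcal N_k(i)\subseteq\mathcal D$ for inputs. If $0\ne U\ne\mathbb R^r$, the quotient by $U$ gives a hidden labeling of smaller dimension. Thus $U=\mathbb R^r$ or $U=0$. In the second case, apply (a). ∎

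**Proof of Theorem 5.** If condition (1) fails, $\mathcal J$ is not strong by Lemma 2(b). If $S\subseteq\mathcal V\setminus\mathcal J$ is an $\mathbb M_0$-fort, label $S$ by $1$ and its complement by $0$. Take $H_k=0$ for $k\in\mathbb M_0$ and $H_k=1$ otherwise. In modes outside $\mathbb M_0$ all vertices have self-loops, so (2) follows from (F2).

Conversely, suppose that $\mathcal J$ is not strong and condition (1) holds. Take the labeling given by Lemma 2(c). For $k\in\mathbb M_0$, the matrix $H_k$ annihilates the input labels, so $H_k=0$. Then $0\in\langle\mathcal N_k(i)\rangle$ for every $i$, and the support is an $\mathbb M_0$-fort.

Algorithm 1 never colors a vertex of a $\mathbb K$-fort disjoint from $Z$, since the first such step would contradict Definition 3. Its final white set, if nonempty, is a $\mathbb K$-fort. For the running time, keep the number of white vertices in each $\mathcal N_k(i)$, together with a queue of the eligible pairs whose count is one. Each pair is scanned at most once, and each star causes at most one decrement. ∎

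**Lemma 3 (Short certificates).** Assume A2 and $p\le2$. If $\mathcal J$ is not strong, there is a labeling hidden from $\mathcal J$, of dimension at most two, whose entries are integers bounded by a polynomial in $m$ and $N$.

*Proof.* By (F1), a labeling of dimension one can be scaled to have entries in $\{0,1\}$. By Lemma 2, it remains to treat $r=2$ with $v_{d_1}=(1,0)$ and $v_{d_2}=(0,1)$. In this case $H_k$ has exactly the pattern $\bar Q_k$.

Scale every label to one of $0$, $(1,0)$, $(0,1)$, or $(1,\theta)$ with $\theta\ne0$. Let $\theta_1,\theta_2,\dots$ be the distinct slopes that occur. Introduce one indeterminate for each distinct value of $|\theta_j|$, and call the vector of indeterminates $\tau$. Each slope becomes plus or minus a coordinate of $\tau$. The given slopes are obtained at a point $\tau^*$.

*Preserving eigenvectors.* The vector $(1,\theta)$ is a left eigenvector of $\left[\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right]$ exactly when

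$$-\theta a+b-\theta^2c+\theta e=0 .$$

For mode $k$, collect this equation for all slopes that give eigenvectors of $H_k$. The result is a homogeneous linear system, with matrix $M_k(\tau)$, in the starred entries of $\bar Q_k$.

Up to sign, the columns of $M_k$ are among $(1)_j$, $(\theta_j)_j$ and $(\theta_j^2)_j$. Hence every minor is zero or, up to sign, a product of factors $\theta_j$, $\theta_j-\theta_{j'}$ and $\theta_j+\theta_{j'}$. By the choice of $\tau$, such a factor vanishes at $\tau^*$ only if it vanishes identically. So the rank of $M_k(\tau^*)$ equals the rank of $M_k$ over $\mathbb Q(\tau)$.

Apply Cramer's rule to a largest minor that is nonzero at $\tau^*$. It gives vectors of integer polynomials, of degree at most three and with bounded coefficients. They lie in $\ker M_k(\tau)$ identically and form a basis of $\ker M_k(\tau^*)$. Combining them with new indeterminates $\omega$ gives polynomial matrices $H_k(\tau,\omega)$. These satisfy the collected equations identically, and they equal the given $H_k$ at some point $(\tau^*,\omega^*)$.

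*Preserving inequalities.* Consider the following polynomials in $(\tau,\omega)$:

- the slopes and their differences;
- the starred entries of each $H_k$;
- the coordinates of each $v_iH_k$;
- the determinants $\det(v_iH_k,v_j)$.

Multiply those that are nonzero at $(\tau^*,\omega^*)$. The product is a nonzero polynomial of degree $\Delta=O(mN^2)$. It is therefore nonzero at some point with coordinates in $\{0,\dots,\Delta\}$. Evaluate the labels and matrices at that point. Their entries are polynomially bounded integers.

*Checking (2).* The same labels are zero and the same pairs are parallel as before. Each $H_k$ still has the pattern $\bar Q_k$, which settles the input rows.

Let $i$ be a state. If $v_i=0$, then by (F2) and (F3) condition (2) depends only on which labels are zero or parallel. If $v_i\ne0$, then by A2 its line is among the lines occupied by $\mathcal N_k(i)$. There are three cases.

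- *One line.* Condition (2) says that $v_i$ is an eigenvector of $H_k$, possibly with the requirement $v_iH_k\ne0$. The eigenvector property is preserved by the collected equations or, for a coordinate axis, by the pattern of $H_k$. The inequality is preserved as well.
- *Two lines.* By (F2), condition (2) says that at most two of the listed determinants are nonzero.
- *Three or more lines.* By (F3), there is no condition.

Thus (2) still holds. ∎

**Lemma 4 (The common construction).**

(a) In every labeling hidden from $\mathcal J_\beta$:

- the chain has zero labels and all relations hold;
- the input labels are all zero or linearly independent;
- $v_{t_h}$ and $v_{f_h}$ are multiples of $v_{d_1}$;
- $0\in\langle\{y_h,\top\}\rangle$ if $\beta_h=1$, and $0\in\langle\{y_h,\bot\}\rangle$ if $\beta_h=0$.

(b) Let $e_1,\dots,e_p$ be the standard basis of $\mathbb F^p$. Put $H_1=\operatorname{diag}(0,1,\dots,1)$, and define $H_2$ by $e_iH_2=e_i+e_{i+1}$. Suppose that the inputs and all points other than the $t_h,f_h$ are labeled in $\mathbb F^p$ so that:

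- $v_{d_i}=v_{d'_i}=e_i$;
- the relations and special rows that involve no $t_h$ or $f_h$ are satisfied;
- $v_\top,v_\bot$ form a basis of $\operatorname{span}(e_1,e_2)$;
- $v_{y_h}$ is a nonzero multiple of $v_\top$ if $\beta_h=1$, and of $v_\bot$ if $\beta_h=0$.

Then these labels extend to a labeling over $\mathbb F$ hidden from $\mathcal J_\beta$.

(c) Every strong placement with at most $s+1$ sensors equals some $\mathcal J_\beta$.

(d) Both constructions satisfy A2, (H1) and (H2).

*Proof.* (a) Since $v_{z_1}=0$, the mode-1 rows force $v_{z_2}=\dots=v_{z_q}=0$ in turn. The mode-2 rows of the chain then say that the relations hold. The last two assertions follow from the relation $\{t_h,f_h,d_1\}$ and the special row of the measured selector.

For the inputs, write $u_i=v_{d_i}$. By mode 2, $u_i=0$ implies $u_{i+1}=0$. So we may suppose that all $u_i$ are nonzero. In mode 1, the vectors $u_2,\dots,u_p$ are eigenvectors with nonzero eigenvalues, so $H_1$ is injective on their span. Since $u_1H_1=0$, the vector $u_1$ lies outside that span. This settles $p=2$.

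Let $p=3$, and suppose that $u_2$ and $u_3$ span the same line. The mode-2 row of $d_2$ makes this line invariant under $H_2$. The mode-2 row of $d_3$ then puts $u_1$ on the line, a contradiction.

(b) Label the chain and the measured selectors by $0$, and the other selectors by $e_1$. All relations now hold, so the chain rows satisfy (2). The input rows do so by the choice of $H_1$ and $H_2$. The free rows do so because $\langle\mathcal D\cup\mathcal D'\rangle$ is the whole space, by (F2).

The special row of a measured selector contains two parallel nonzero labels, and its left side in (2) is $0$. So it is satisfied.

The special row of an unmeasured selector contains $e_1$ and nonzero multiples of $v_\top$ and $v_\bot$. Its left side is $e_1+e_2$. If the three labels lie on distinct lines, apply (F3). Otherwise one of $v_\top,v_\bot$ is parallel to $e_1$. Then, by (F2), every vector of the plane off the line of $e_1$ is allowed.

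(c) The vertex $z_1$ occurs only in its own rows. Apart from their own rows, $t_h$ and $f_h$ occur in just one chain row, and there they occur together. So $\{z_1\}$ and the pairs $\{t_h,f_h\}$ are $s+1$ disjoint forts contained in $\mathcal X$. Apply Lemma 2(b).

(d) The only missing self-loop is that of $d_1$ in mode 1. Mode 2 has a full diagonal, so the generic rank condition holds. Every input and every point belongs to a relation, and so has a path through the chain to $z_1$. No edge leads from $z_1$ to another vertex. Hence $\{z_1\}$ is the only target component. ∎

**Proof of Proposition 1.** Take a labeling hidden from $\mathcal J_\beta$, and apply Lemma 4(a). If the input labels were zero, the relations would force all labels to be zero. So $u_1=v_{d_1}$ and $u_2=v_{d_2}$ are independent. They are eigenvectors of $H_1$ with distinct eigenvalues.

The relations put $v_{w_\ell}$ in $\operatorname{span}(u_1,u_2)$ and make $v_{w'_\ell}$ a multiple of it. By its special row, $v_{w_\ell}$ is zero or an eigenvector of $H_1$. It is therefore a multiple of $u_1$ or of $u_2$. The relation $\{w_\ell,w_{\neg\ell},d_1,d_2\}$ then forces one of the two complementary literals to be a nonzero multiple of $u_1$, and the other a nonzero multiple of $u_2$.

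Call a literal true if its label is on the line of $u_2$. In a clause relation the contribution of $d_2$ must cancel, so each clause has a true literal. By Lemma 4(a), the assignment agrees with $\beta$.

Conversely, take a satisfying assignment that agrees with $\beta$. Label $w_\ell$ and $w'_\ell$ by $e_2$ if $\ell$ is true, and by $e_1$ otherwise. The relations and the special rows hold by (F2). Apply Lemma 4(b) and Lemma 1. ∎

**Proof of Proposition 2.** Take a labeling over $\mathbb F$ hidden from $\mathcal J_\beta$. If the input labels were zero, the relations would force all labels to be zero. So the input labels are independent, and we use them as a basis.

By (4) and the first relation in (6), the labels of $a_\xi,b_\xi,c_\xi,g$ are, up to nonzero scalars,

$$(1,-\alpha_\xi,0),\qquad(1,0,-\delta_\xi),\qquad(0,1,-\gamma_\xi),\qquad(1,-\rho,-\rho').$$

All the parameters here are nonzero elements of $\mathbb F$. Rescale the second and third basis vectors so that $\alpha_\iota=\gamma_\iota=1$. This replaces each $\alpha_\xi$ by $\alpha_\xi/\alpha_\iota$.

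Cancelling the first two coordinates determines the coefficients of a relation $\{a_\xi,c_\eta,b_\zeta\}$ up to a common factor. The resulting combination is

$$(1,-\alpha_\xi,0)+\alpha_\xi(0,1,-\gamma_\eta)-(1,0,-\delta_\zeta)=(0,0,\delta_\zeta-\alpha_\xi\gamma_\eta).$$

So the relation holds exactly when $\delta_\zeta=\alpha_\xi\gamma_\eta$. Hence (5) says that $\alpha_\xi=\delta_\xi=\gamma_\xi$. Take this number as the value of $\xi$. The relation of a product constraint then holds exactly when that constraint does.

The second and third relations in (6) hold exactly when $\rho=\alpha_\xi$ and $\rho'=\delta_\eta$. For the fourth, the only candidate combination is

$$(1,-\rho,-\rho')+\rho(0,1,-1)-(1,0,-\delta_\zeta)=(0,0,\delta_\zeta-\rho-\rho').$$

So (6) expresses the sum constraint. Finally, by Lemma 4(a), the label of $a_{\pi_h}$ is parallel to that of $a_\nu$ if $\beta_h=1$, and to that of $a_\iota$ if $\beta_h=0$. Thus $\pi_h=\beta_h+1$.

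Conversely, given a solution, use the displayed vectors as labels. The same identities verify all relations, and all their coefficients are nonzero. The labels $v_\top=(1,-2,0)$ and $v_\bot=(1,-1,0)$ form a basis of $\operatorname{span}(e_1,e_2)$. Apply Lemma 4(b) and Lemma 1. ∎

**Lemma 5 (Normal form).** From a polynomial system $\Phi(\beta,u)$ one can compute, in polynomial time, an arithmetic system with the following property. For every subfield $\mathbb F$ of $\mathbb R$ and every $\beta\in\{0,1\}^s$, the system $\Phi(\beta,\cdot)$ is solvable in $\mathbb F$ if and only if the arithmetic system has a solution in $\mathbb F$ with $\pi_h=\beta_h+1$ for all $h$.

*Proof.* Introduce an unknown for each step of the straight-line programs. This leaves equations of the forms $u=0$, $u=1$, $u+u'=u''$ and $uu'=u''$.

Replace $1$ by $\iota$ and $\beta_h$ by $\pi_h-\iota$. Replace every other unknown $u$ by a difference $u^+-u^-$ of two nonzero variables. Every element of $\mathbb F$ is such a difference. Expand, move the negative terms to the other side, and name each product by a new variable. Each equation becomes

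$$\mu_1+\dots+\mu_a=\mu'_1+\dots+\mu'_b,$$

where $a,b\ge1$ are bounded and all terms are nonzero variables.

Add a fresh variable $\chi$ to both sides. Name the successive partial sums, starting from $\chi$, and use the same variable for the two totals. Only finitely many values of $\chi$ make a partial sum zero. Hence solvability is preserved in both directions. ∎

**Proof of Theorem 1.** Part (1) follows from Theorem 5.

For (2), Lemma 3 gives a short certificate of failure. Condition (2) of Definition 2 can be checked on it in polynomial time by (F2) and (F3). Hardness follows from Proposition 1 with $s=0$.

For (3), failure is equivalent to the real solvability of a polynomial system. Its unknowns are the starred entries, one inverse for each of them, and $N\times N$ matrices $V,W,H_1,\dots,H_m$. Its equations are the inverse equations and

$$A'_kV=VH_k,\qquad\sum_{i,j}W_{ij}V_{ij}=1,\qquad\beta_iV_{ij}=0, \tag{7}$$

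where $\beta$ is the indicator vector of $\mathcal J$. This proves membership in $\forall\mathbb R$. Hardness for $p=3$ follows from Lemma 5 and Proposition 2 with $s=0$.

For $p>3$, add further inputs $d$, each with $\mathcal N_1(d)=\mathcal N_2(d)=\{d\}$ and the relation $\{d\}$, and include them in the free rows. Their labels vanish whenever $v_{z_1}=0$. So Lemma 4 and Proposition 2 are unaffected, with the frame still consisting of $d_1,d_2,d_3$. ∎

**Proof of Theorem 2.** Guessing $\mathcal J$ and applying Theorem 1 gives membership in NP for $p=1$ and in $\Sigma_2^{\mathrm P}$ for $p=2$.

For $p\ge3$, regard $\beta\in\{0,1\}^N$ as a parameter. Write each of the equations (7) and the inverse equations as $f=0$, and multiply $f$ by

$$\prod_{l=B+1}^N\Big(\sum_i\beta_i-l\Big).$$

The new system is unsolvable exactly when $\beta$ describes a strong placement of size at most $B$. This proves membership in $\exists{\cdot}\forall\mathbb R$.

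For hardness with $p=1$, take one mode whose pattern is that of an undirected graph with all self-loops added. Its strong placements are the zero forcing sets of the graph [6], and minimizing their size is NP-hard [9]. Add a separate component consisting of one input that feeds one state, both with self-loops. This raises the optimum by exactly one.

For $p\ge2$, take $B=s+1$. By Lemma 4(c), the answer is yes exactly when some $\mathcal J_\beta$ is strong. For $p=2$, Proposition 1 turns this into the existence of $\beta$ such that $\varphi(\beta,\cdot)$ is unsatisfiable. That problem is $\Sigma_2^{\mathrm P}$-complete [19]. For $p=3$, Proposition 2 and Lemma 5 turn it into the problem that defines $\exists{\cdot}\forall\mathbb R$. For $p>3$, add inputs as in the proof of Theorem 1. ∎

**Proof of Theorem 3.** Given a polynomial system $\Phi$, form the three-input construction with $s=0$, and let $N_0$ be its number of vertices. Take $L=N_0^{\lceil1/\varepsilon\rceil}$ disjoint copies of its inputs, points and relations. Attach all the relations to a single chain. The new system has $N=LN_0$ vertices and satisfies A2 and (H2). Moreover $N^{1-\varepsilon}\le L$.

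Suppose that $\Phi$ has no real solution and that $v_{z_1}=0$. The proof of Proposition 2, applied to each copy, shows that all labels vanish. So $\{z_1\}$ is strong.

Suppose instead that $\Phi$ has a real solution. Label any one copy as in Proposition 2, and label everything else by zero. This is a labeling supported in that copy. A strong placement must therefore meet each of the $L$ copies, and it must also contain $z_1$. It has more than $N^{1-\varepsilon}$ sensors. ∎

**Proof of Theorem 4.** Multiplying every $A'_k$ by a common denominator preserves the invariant subspaces. So rational and integer realizations give the same problem.

Part (1) follows from Lemma 3 and Lemma 1 with $\mathbb F=\mathbb Q$. For (2), the system (7) with the inverse equations has a rational solution exactly when some rational realization is unobservable. The reverse reduction is given by Lemma 5 and Proposition 2, with $\mathbb F=\mathbb Q$ and $s=0$. ∎
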